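# The holonomy of dynamical low-rank approximation with hierarchical tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamical low-rank approximation follows a time-varying tensor by projecting its velocity onto a manifold of fixed rank. In this paper, we ask what the approximation can do while the data run through a closed loop. We treat every real hierarchical Tucker manifold of positive codimension, including those of fixed-rank matrices. The projected flow always preserves Riemannian volume. Conversely, on each connected component, the flow of any smooth time-dependent divergence-free vector field can be approximated, on compact sets and with any number of derivatives, using closed data loops of arbitrarily small diameter. If all ranks equal one, the field must also have zero flux through the unit sphere. Two applications are given: a single small loop can rearrange finitely many tensors of a component exactly, and small periodic data can make the approximation chaotic. The loops may be long, and we do not bound their length.

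**Keywords** Hierarchical Tucker · dynamical low-rank approximation · holonomy · minimal submanifolds · controllability

**Mathematics Subject Classification** 15A69 · 53C29 · 65L05 · 93B05

## 1 Introduction

Time-dependent problems in high dimensions produce tensors that are too large to store and too expensive to compress afresh at every instant. A common remedy is to fix a low-rank format, such as the hierarchical Tucker (HT) format [10], and to update the approximation from the increments of the data. The result then depends on the history of the data as well as on their present value. This dependence is the subject of the present paper.

### 1.1 Dynamical low-rank approximation

Let $\mathcal H$ be the set of tensors of fixed HT rank in $\mathbb E=\mathbb R^{n_1\times\cdots\times n_d}$. Uschmajew and Vandereycken [21] proved that $\mathcal H$ is an embedded submanifold and computed the orthogonal projection $P_X$ onto its tangent space at $X$. Extending the method of Koch and Lubich [13], they approximate a curve $Y(s)\in\mathbb E$ by the solution of

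$$\dot X(s)=P_{X(s)}\dot Y(s),\qquad X(0)\in\mathcal H. \tag{1.1}$$

Error bounds for (1.1) are available for matrices [13] and for HT tensors [4, 16]. They involve the smallest retained singular values and the speed of the data. For matrices, the difference between (1.1) and the evolution of the best approximation is expressed through extrinsic curvature in [8].

In [21], a connection on the bundle of HT parameters is used to lift the solution of (1.1) to the parameter space. Equation (1.1) is itself a connection, since it lifts paths from $\mathbb E$ to $\mathbb E\times\mathcal H$ by a rule that is linear in the velocity. We ask for its holonomy: *which transformations of $\mathcal H$ can occur when the data return to their starting point?*

### 1.2 Minimal submanifolds and controllability

Two lines of earlier work bear on this question. The first shows that fixed-rank matrices [6, 15] and tensors of fixed Tucker rank [11] form minimal submanifolds. The vector fields $X\mapsto P_XZ$ are familiar from gradient Brownian flows, where their derivatives are identified with shape operators [7]. On a minimal submanifold they are therefore divergence-free.

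The second is geometric control theory. The flows that a system such as (1.1) can approximate are governed by the closure of the Lie algebra generated by its vector fields [3]. The difficulty is to determine this closure for a given system. Agrachev and Kazandjian [1] did so for translations together with a divergence-free trigonometric field on two- and three-dimensional tori. To our knowledge, it has not been determined for (1.1), even for matrices.

### 1.3 Contributions

We determine this closure on each connected component of every real HT manifold of positive codimension. Section 3 extends minimality to the HT format, so that (1.1) preserves volume. The main result, Theorem 5.4, is the converse: small closed loops approximate every volume-preserving flow on compact sets, subject to one flux condition when all ranks are one.

The geometric core of the proof is in Section 4, where shape operators and parallel transport are shown to generate the full special linear algebra of each tangent space. Section 5 turns this pointwise statement into uniform approximation, using that $\mathcal H$ is a cone and that $P_X$ is rational in $X$. Applications follow in Section 6. All results concern the time-continuous equation (1.1).

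## 2 Preliminaries

We recall the properties of the HT manifold that are needed and fix the notation for the flow.

### 2.1 The manifold of fixed rank

We equip $\mathbb E$ with the Frobenius inner product. For $\alpha\subseteq\{1,\dots,d\}$, let $n_\alpha=\prod_{\mu\in\alpha}n_\mu$, and let $X^{(\alpha)}$ be the $n_\alpha\times n_{\alpha^c}$ unfolding of $X$. Its column space is denoted by $\mathcal U_\alpha$, so its row space is $\mathcal U_{\alpha^c}$. If $\alpha$ is the disjoint union of $\alpha_1,\dots,\alpha_r$, then

$$\mathcal U_\alpha\subseteq\mathcal U_{\alpha_1}\otimes\cdots\otimes\mathcal U_{\alpha_r}. \tag{2.1}$$

A dimension tree $T$ is a binary tree with root $t_r=\{1,\dots,d\}$ and singleton leaves, in which each inner node $t$ is the disjoint union of its sons $t_1,t_2$. For positive integers $(k_t)_{t\in T}$, set

$$\mathcal H=\{X\in\mathbb E:\operatorname{rank}X^{(t)}=k_t\text{ for all }t\in T\}.$$

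**Standing assumption.** The set $\mathcal H$ is nonempty, $n=\dim\mathcal H<\dim\mathbb E$, and $\mathcal N$ is a connected component of $\mathcal H$ with the induced metric. We write $T_X=T_X\mathcal N$.

We use Theorem 4.11, Theorem 4.14 and Corollary 4.13 of [21] in the following form.

* **(H1)** The set $\mathcal H$ is an embedded submanifold. Its multilinear parametrization is a submersion onto it, so it is real analytic.
* **(H2)** Its closure $\overline{\mathcal H}$ is defined by the conditions $\operatorname{rank}X^{(t)}\le k_t$. In particular, $\mathcal H$ is open in $\overline{\mathcal H}$.
* **(H3)** Put $\mathcal W_t=\mathcal U_{t_1}\otimes\mathcal U_{t_2}$ at inner nodes and $\mathcal W_t=\mathbb R^{n_t}$ at leaves. Then
$$T_X=\bigoplus_{t\in T}H_t,\qquad H_{t_r}=\mathcal W_{t_r},\qquad H_t=(\mathcal W_t\ominus\mathcal U_t)\otimes\mathcal U_{t^c}\quad(t\ne t_r),$$
where $\ominus$ denotes the relative orthogonal complement. The space $H_t$ arises from horizontal variations of the parameter at the single node $t$. By multilinearity, $X+H_t\subseteq\overline{\mathcal H}$.

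### 2.2 The flow and its Lie algebra

For a piecewise smooth curve $Y$, let $\Phi^Y_s$ map an initial value in $\mathcal N$ to the solution of (1.1) at time $s$. Its domain is the open set on which this solution exists. Translating $Y$ does not change the flow, and reparametrizing $Y$ only reparametrizes it.

For $Z\in\mathbb E$, define $V_Z(X)=P_XZ$. Let $\mathrm{II}$ be the second fundamental form, and define the symmetric shape operator $A_Z$ on $T_X$ by $\langle A_Za,b\rangle=\langle \mathrm{II}(a,b),Z\rangle$. Since $V_Z$ is the gradient of $\langle Z,\cdot\rangle$, its covariant derivative is $\nabla V_Z=A_Z$. A perturbation $a(s)=\mathrm D\Phi^Y_s[a(0)]$ therefore satisfies

$$\frac{\nabla a}{\mathrm ds}=A_{\dot Y(s)}\,a. \tag{2.2}$$

If $Y$ lies in $\mathcal N$ and $X(0)=Y(0)$, then $X=Y$ and $A_{\dot Y}=0$. In this case *the linearized flow is parallel transport along $Y$*; compare [7].

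Let $\mathfrak L$ be the Lie algebra of analytic vector fields on $\mathcal N$ generated by the $V_Z$. Let $\mathfrak L_l$ be the span of the brackets of length at most $l$. The manifold $\mathcal N$ is a cone, and $V_Z$ is homogeneous of degree zero. With the Euler field $E(X)=X$, we thus have

$$[E,\xi]=-l\,\xi\qquad\text{for every bracket }\xi\text{ of length }l. \tag{2.3}$$

Density always refers to uniform convergence of all derivatives on compact sets. *Volume coordinates* are analytic local coordinates in which the Riemannian density is $\mathrm dx_1\cdots\mathrm dx_n$.

## 3 Conservation of volume

In this section, we derive the restrictions that every flow $\Phi^Y_s$ obeys.

**Lemma 3.1** *The decomposition in* (H3) *is orthogonal. Moreover, $P_X=Q(X)/\delta(X)$ on $\mathcal H$, where $Q$ is a matrix of polynomials and $\delta$ is a polynomial that is positive on $\mathcal H$.*

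*Proof* Label two distinct nodes $t,t'$ so that $t'$ is an ancestor of $t$ or is disjoint from $t$. Then $H_t\subseteq\mathcal U_t^\perp\otimes\mathbb R^{n_{t^c}}$, while (2.1) gives $H_{t'}\subseteq\mathcal U_t\otimes\mathbb R^{n_{t^c}}$. This proves orthogonality.

Consequently, $P_X$ is a polynomial in the projectors onto the spaces $\mathcal U_t$ and $\mathcal U_{t^c}$. If a Gram matrix $G$ has nonzero eigenvalues $\lambda_1,\dots,\lambda_k$, the projector onto its range is $I-\prod_i(I-G/\lambda_i)$. The elementary symmetric functions of the $\lambda_i$ are polynomials in the entries of $G$, and $\lambda_1\cdots\lambda_k>0$. This gives the stated form. □

For a bivector field $B$, put $(\operatorname{div}B)^i=\nabla_jB^{ji}$. We call vector fields of the form $\operatorname{div}B$ *exact*. They are divergence-free. With $\xi\wedge\eta=\xi\otimes\eta-\eta\otimes\xi$, one has

$$\operatorname{div}(\xi\wedge\eta)=[\xi,\eta]+(\operatorname{div}\xi)\eta-(\operatorname{div}\eta)\xi. \tag{3.1}$$

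**Theorem 3.2** *The manifold $\mathcal H$ is minimal, and all fields in $\mathfrak L$ are exact. In particular, every $\Phi^Y_s$ preserves Riemannian volume.*

*Proof* By (H2) and (H3), short straight segments through $X$ in the directions of $H_t$ lie in $\mathcal H$. Hence $\mathrm{II}(a,a)=0$ for $a\in H_t$. By Lemma 3.1, $T_X$ has an orthonormal basis of such vectors. So the mean curvature vanishes, and $\operatorname{div}V_Z=\operatorname{tr}A_Z=0$. Now (2.3) and (3.1) give $\operatorname{div}(E\wedge V_Z)=(n-1)V_Z$, where $n\ge3$ by Theorem 4.3 below, whose proof does not use exactness. Longer brackets are exact by (3.1). □

Exactness is rarely an additional restriction. Let $\Sigma=\{X\in\mathcal N:\|X\|=1\}$.

**Proposition 3.3** *If some $k_t\ge2$, every smooth divergence-free field on $\mathcal N$ is exact. If all $k_t=1$, then $\Sigma$ is compact, and such a field is exact if and only if its flux through $\Sigma$ is zero.*

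*Proof* Contraction with the volume density identifies divergence-free fields modulo exact ones with $H^{n-1}(\mathcal N)$, with coefficients in the orientation bundle. Since $\mathcal N\cong\Sigma\times(0,\infty)$, this is the top cohomology of the connected manifold $\Sigma$. By Poincaré duality, it vanishes if $\Sigma$ is noncompact, and is identified with $\mathbb R$ by integration otherwise.

The rank-one tensors of unit norm form a compact set. Suppose that some $k_t\ge2$. Choose a nonzero entry of $X\in\mathcal N$, and in each mode multiply all slices that miss this entry by $\lambda\in(0,1]$. This curve stays in $\mathcal N$ and tends to a nonzero rank-one tensor as $\lambda\to0$. The limit is not in $\mathcal H$, so $\Sigma$ is noncompact. □

## 4 The linear holonomy

We now determine the possible linearizations of the fields in $\mathfrak L$ at their zeros. Define

$$\mathfrak g(X)=\{\nabla\xi(X):\xi\in\mathfrak L,\ \xi(X)=0\}.$$

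This is a Lie subalgebra of $\mathfrak{sl}(T_X)$, and it contains $A_Z$ for every normal vector $Z$.

### 4.1 Two preparatory lemmas

The first lemma lets us compare different points. The second finds a curved matrix manifold inside every HT manifold.

**Lemma 4.1** *Parallel transport along a curve from $X$ to $X'$ in $\mathcal N$ conjugates $\mathfrak g(X)$ to $\mathfrak g(X')$.*

*Proof* Let $\mathcal J_X$ be the space of 1-jets at $X$ of fields in $\mathfrak L$, and let $\varphi_s$ be the flow of some $V_Z$. For $\xi\in\mathfrak L$, the 1-jet of $\varphi_s^*\xi$ at $X$ is analytic in $s$. Its Taylor coefficients are jets of iterated brackets, so it stays in $\mathcal J_X$. Applying this also to $\varphi_{-s}$, we see that $\varphi_s$ carries $\mathcal J_X$ onto $\mathcal J_{\varphi_s(X)}$.

Compositions of these flows reach a neighborhood of each point. Hence $\mathcal J$ has constant rank and is a smooth subbundle of the jet bundle. The prolongations of all $V_Z$ are tangent to it, so every $\Phi^Y_s$ preserves it. Restricting to jets with value zero shows that $\mathrm D\Phi^Y_s$ conjugates the corresponding algebras $\mathfrak g$. Now take the given curve as $Y$ and use (2.2). □

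**Lemma 4.2** *For every $X\in\mathcal H$ there are a set of modes $\alpha$ and a subspace $\mathcal W$ with $\mathcal U_{\alpha^c}\subsetneq\mathcal W\subseteq\mathbb R^{n_{\alpha^c}}$ such that*

(i) *the $\alpha$-unfolding has constant rank $k<n_\alpha$ on $\mathcal H$; and*

(ii) *every matrix of rank at most $k$ in $\mathbb R^{n_\alpha}\otimes\mathcal W$ belongs to $\overline{\mathcal H}$.*

*Proof* Each condition in (H2) belongs to a bipartition $\{t,t^c\}$. Choose a minimal family of these conditions that still defines $\overline{\mathcal H}$. It is nonempty because $\overline{\mathcal H}\ne\mathbb E$. Among all sides of its bipartitions, let $\alpha$ be minimal under inclusion, and let $k$ be the associated rank.

The bipartitions come from a tree, so each of the others has a side contained in $\alpha$ or in $\alpha^c$. By the choice of $\alpha$, this side lies in $\alpha^c$. Any two such sides are nested or disjoint, since their complements intersect. Let $\alpha_1,\dots,\alpha_r$ be the maximal ones, where $r=0$ is allowed, and let $\alpha_0$ be the rest of $\alpha^c$. Put

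$$\mathcal W=\mathbb R^{n_{\alpha_0}}\otimes\mathcal U_{\alpha_1}\otimes\cdots\otimes\mathcal U_{\alpha_r}.$$

By (2.1), $\mathcal U_{\alpha^c}\subseteq\mathcal W$, and every tensor in $\mathbb R^{n_\alpha}\otimes\mathcal W$ satisfies all conditions of the family except possibly the one for $\alpha$. This proves (ii).

The conditions for $\alpha_1,\dots,\alpha_r$ alone bound the rank of the $\alpha$-unfolding by $\min\{n_\alpha,\dim\mathcal W\}$. Since the condition for $\alpha$ cannot be omitted, $k$ is smaller than both numbers. □

### 4.2 The isotropy algebra

For $a,b\in T_X$, let $ab^*$ denote the map $c\mapsto\langle b,c\rangle a$, and put $a\odot b=ab^*+ba^*$.

**Theorem 4.3** *One has $n\ge3$, and $\mathfrak g(X)=\mathfrak{sl}(T_X)$ for every $X\in\mathcal N$.*

*Proof* Take $\alpha$, $k$ and $\mathcal W$ from Lemma 4.2. Identify tensors with their $\alpha$-unfoldings, and write $\mathcal U,\mathcal V$ for the column and row spaces. Near $X$, the rank-$k$ matrices in $\mathbb R^{n_\alpha}\otimes\mathcal W$ form a submanifold $\mathcal D\subseteq\mathcal N$. Its tangent space $F$ is the orthogonal sum of the three nonzero spaces

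$$F^-=\mathcal U^\perp\otimes\mathcal V,\qquad F^0=\mathcal U\otimes\mathcal V,\qquad F^+=\mathcal U\otimes(\mathcal W\ominus\mathcal V).$$

In particular, $n\ge\dim F\ge3$.

In turn, $\mathcal N$ lies in the manifold of all rank-$k$ matrices. Hence $pq^{\mathsf T}$ is normal to $\mathcal N$ whenever $p\perp\mathcal U$ and $q\perp\mathcal V$. The vanishing of the Schur complement along curves of rank $k$ gives

$$\langle A_{pq^{\mathsf T}}a,b\rangle=p^{\mathsf T}(aX^\dagger b+bX^\dagger a)q, \tag{4.1}$$

where $X^\dagger$ is the pseudo-inverse. With orthonormal bases $(u_j)$ of $\mathcal U$ and $(v_i)$ of $\mathcal V$, and for $q\in\mathcal W\ominus\mathcal V$, this reads

$$A_{pq^{\mathsf T}}=\sum_{i,j}(v_i^{\mathsf T}X^\dagger u_j)\,(pv_i^{\mathsf T})\odot(u_jq^{\mathsf T}). \tag{4.2}$$

These formulas hold at every point of $\mathcal D$.

*Step 1: varying the core.* Move $X$ slightly within $F^0$. The elements of $F$ remain tangent, and as constant vectors they are parallel. The coefficient matrix in (4.2) runs through an open set of $k\times k$ matrices. Lemma 4.1 and linearity therefore give $F^-\odot F^+\subseteq\mathfrak g(X)$. The same holds at every point of $\mathcal D$.

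*Step 2: rotating the subspaces.* Take unit vectors $u\in\mathcal U$ and $p\perp\mathcal U$. Let $R_s$ be the rotation of their plane with $R_sp=p\cos s-u\sin s$. Along the curve $R_sX$, constant vectors in $\mathbb R^{n_\alpha}\otimes\mathcal V$ are tangent and hence parallel. For $b\in F^+$, the field $R_sb$ is also parallel, since its derivative $(R_sp)u^{\mathsf T}b$ is normal.

Fix a small $s\ne0$ and $v\in\mathcal V$. By Step 1, $(R_sp\,v^{\mathsf T})\odot R_sb\in\mathfrak g(R_sX)$. Transporting back gives

$$(pv^{\mathsf T}\cos s-uv^{\mathsf T}\sin s)\odot b\in\mathfrak g(X).$$

Hence $F^0\odot F^+\subseteq\mathfrak g(X)$. Rotating the row space within $\mathcal W$ gives $F^0\odot F^-\subseteq\mathfrak g(X)$ in the same way.

*Step 3: generating $\mathfrak{sl}(F)$.* For unit vectors $a,b,c$ from the three different summands, $[a\odot b,b\odot c]=ac^*-ca^*$. Thus $ac^*\in\mathfrak g(X)$ whenever $a$ and $c$ lie in different summands. These maps generate $\mathfrak{sl}(F)$, extended by zero on $T_X\ominus F$.

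*Step 4: the remaining directions.* Let $A$ be a shape operator and $a\in F$ a unit vector. Let $c$ be the component of $Aa$ in $T_X\ominus F$. Complete $a$ to an orthonormal triple $a,b,e$ in $F$. Then

$$[eb^*,[ba^*,A]]=e(Aa)^*-\langle Ab,b\rangle\,ea^*-\langle Aa,e\rangle\,bb^*.$$

This operator is traceless, so it equals $ec^*$ modulo $\mathfrak{sl}(F)$. Its adjoint $[be^*,[ab^*,A]]$ also belongs to $\mathfrak g(X)$. Hence $ec^*$ and $ce^*$ lie in $\mathfrak g(X)$. Bracketing with $\mathfrak{sl}(F)$ extends this to all $e\in F$.

It remains to show that the vectors $c$ so obtained span $T_X\ominus F$, for then these maps generate $\mathfrak{sl}(T_X)$. Let $w\in T_X\ominus F$ be orthogonal to all of them. It is orthogonal to $\mathbb R^{n_\alpha}\otimes\mathcal V$ and to $\mathcal U^\perp\otimes\mathcal V^\perp$, so $w\in\mathcal U\otimes\mathcal V^\perp$. By (4.1), with $p$ a unit vector,

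$$0=\langle A_{pq^{\mathsf T}}(pv^{\mathsf T}),w\rangle=v^{\mathsf T}X^\dagger wq\qquad\text{for all }v\in\mathcal V,\ q\perp\mathcal V.$$

Therefore $w=0$. □

### 4.3 Invariant spaces and growth

We draw two consequences for use in the next section.

**Corollary 4.4** *Let a nonzero linear space of analytic tensor fields of a fixed type on $\mathcal N$ be invariant under Lie derivatives along $\mathfrak L$. Then its values at any $X$ form a nonzero $\mathfrak{sl}(T_X)$-module.*

*Proof* The Lie derivative along a field vanishing at $X$ acts on values at $X$ through the linearization of that field. So the values form a module by Theorem 4.3. If they were all zero, all iterated Lie derivatives along the $V_Z$ would vanish at $X$. Since the $V_Z$ span $T_X$, each tensor field would have zero Taylor series at $X$, and would vanish on $\mathcal N$. □

Let $\mathfrak d_m$, $\mathcal P_m^+$ and $\mathcal P_m^-$ be the spaces of divergence-free homogeneous polynomial maps of degree $m$ from $\mathbb R^n$ to $\mathbb R^n$, $S^2\mathbb R^n$ and $\Lambda^2\mathbb R^n$, respectively. They are spaces of traceless mixed tensors of fixed symmetry type. For $n\ge3$ they are therefore irreducible $\mathfrak{sl}_n$-modules, and $\mathcal P_m^+\not\cong\mathcal P_m^-$; see [14]. The next proof uses Cartan's method of leading terms [20].

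**Proposition 4.5** *There is a constant $c>0$ such that $\dim\mathfrak L_l\ge c\,l^n$ for all $l\ge1$.*

*Proof* Use volume coordinates centered at some $X$. Let $\mathfrak l_j\subseteq\mathfrak d_j$ consist of the degree-$j$ Taylor terms of those fields in $\mathfrak L$ that are $O(|x|^j)$. Then $[\mathfrak l_i,\mathfrak l_j]\subseteq\mathfrak l_{i+j-1}$ and $\mathfrak l_0=\mathfrak d_0$. Theorem 4.3 gives $\mathfrak l_1=\mathfrak d_1$.

Suppose that $\mathfrak l_2=0$. Bracketing with $\mathfrak l_0$ shows that $\mathfrak l_j=0$ for all $j\ge2$, so $\mathfrak L$ is finite-dimensional by analyticity. By (2.3), all sufficiently long brackets then vanish, and $\mathfrak L$ is nilpotent. This is impossible, since a subalgebra of $\mathfrak L$ has the quotient $\mathfrak{sl}_n$. By irreducibility, $\mathfrak l_2=\mathfrak d_2$.

Since $[x_1^2\partial_2,x_2^j\partial_3]\ne0$, irreducibility also gives $[\mathfrak d_2,\mathfrak d_j]=\mathfrak d_{j+1}$ for $j\ge2$. Hence, if $\mathfrak L_{l_0}$ realizes all leading terms in $\mathfrak d_2$, then $\mathfrak L_{jl_0}$ realizes all those in $\mathfrak d_j$. Summing the bound $\dim\mathfrak d_j\ge\binom{n+j-1}{n-1}$ proves the claim. □

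## 5 The closure of the holonomy

Our goal is to show that $[\mathfrak L,\mathfrak L]$ is dense in the exact fields. By (3.1), it suffices to approximate every bivector field by sums $\sum\xi_j\wedge\eta_j$ with $\xi_j,\eta_j\in\mathfrak L$. We do so by constructing combinations of brackets that act pointwise. Related ideas are the quadratic "differentiators" of Billig and Futorny [5] and Razmyslov's use of central polynomials to recover functions from Lie algebras of vector fields [19].

### 5.1 Kernels that vanish on the diagonal

We identify $\Theta=\sum_j\xi_j\otimes\eta_j\in\mathfrak L\otimes\mathfrak L$ with the analytic *kernel* $\Theta(x,y)=\sum_j\xi_j(x)\otimes\eta_j(y)$ on $\mathcal N\times\mathcal N$. We say that $\Theta$ has *order at least $m$* if its derivatives of order less than $m$ vanish on the whole diagonal. In volume coordinates, we then have

$$\Theta(x,y)=\sigma_y(x-y)+O(|x-y|^{m+1}),$$

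where $\sigma_y(z)$ is a homogeneous polynomial of degree $m$ in $z$. This *symbol* is an analytic section of $S^mT^*\mathcal N\otimes T\mathcal N\otimes T\mathcal N$.

On leading terms, $\partial_x$ and $\partial_y$ act as $\partial_z$ and $-\partial_z$. Thus $\sigma_y$ is divergence-free in both indices. Let $\mathcal S_m(X)\subseteq\mathcal P_m^+\oplus\mathcal P_m^-$ be the space of all such symbols at $X$.

**Lemma 5.1** *For every $m$ there is a nonzero kernel of order at least $m$.*

*Proof* Let $\mathcal R_l$ consist of the restrictions to $\mathcal N$ of the functions $g/\delta^{2l}$, where $g$ is a polynomial of degree at most $c_1l$. For a sufficiently large constant $c_1$, Lemma 3.1 shows that these spaces increase with $l$, that $V_Z\mathcal R_l\subseteq\mathcal R_{l+1}$, and that the ambient components of the fields in $\mathfrak L_l$ lie in $\mathcal R_l$. Since $\overline{\mathcal H}$ is an algebraic set of dimension $n$, its Hilbert function gives $\dim\mathcal R_l=O(l^n)$.

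A kernel in $\mathfrak L_l\otimes\mathfrak L_l$ has order at least $m$ if and only if

$$\sum_j(V_{Z_1}\cdots V_{Z_i}\xi_j)\otimes\eta_j=0\quad\text{on }\mathcal N$$

for all $i<m$ and all $Z_1,\dots,Z_i$ from a basis of $\mathbb E$. Here the derivatives act on ambient components. For fixed $m$, this is a fixed number of equations in $\mathcal R_{2l+m}$, and hence $O(l^n)$ linear conditions. By Proposition 4.5, there are at least $c^2l^{2n}$ unknowns. A nonzero solution exists for large $l$. □

**Lemma 5.2** *For all $X\in\mathcal N$ and all $m$, one has $\mathcal S_m(X)=\mathcal P_m^+\oplus\mathcal P_m^-$.*

*Proof* For $\zeta\in\mathfrak L$, the operator $\operatorname{ad}\zeta\otimes1+1\otimes\operatorname{ad}\zeta$ preserves the order and acts on symbols as the Lie derivative. The operator $\operatorname{ad}\zeta\otimes1$ lowers the order by one and differentiates $\sigma_X(z)$ in the direction $\zeta(X)$.

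A nonzero analytic kernel has finite order. By Lemma 5.1 and Corollary 4.4, $\mathcal S_m(X)$ is therefore a nonzero $\mathfrak{sl}_n$-module for infinitely many $m$. So one of the two types $\mathcal P_m^\pm$ occurs for infinitely many $m$, and by differentiation for all $m$. We show that either type produces the other.

Let $G$ and $G'$ be multilinear Lie monomials in $q$ variables. The rule

$$(\xi_1\otimes\eta_1,\dots,\xi_q\otimes\eta_q)\longmapsto G(\xi_1,\dots,\xi_q)\otimes G'(\eta_1,\dots,\eta_q) \tag{5.1}$$

extends multilinearly to kernels. In coordinates, it is a differential expression with constant coefficients and $2(q-1)$ derivatives in each term. It takes kernels of orders at least $m_i$ to a kernel of order at least $\sum m_i-2(q-1)$. When this number is nonnegative, the resulting symbol is obtained by applying the same expression to the symbols. Hence (5.1) preserves the space $\prod_m\mathcal S_m(X)$ of formal series in $z=x-y$.

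Suppose that all $\mathcal P_m^+$ occur. Then this space contains

$$e^{z_2}\partial_1\otimes\partial_1,\qquad e^{z_3}\partial_2\otimes\partial_2,\qquad e^{z_1}\partial_3\otimes\partial_3.$$

Each series factors into a field in $x$ and a field in $y$, so (5.1) can be evaluated with ordinary brackets. The choice $[\xi_1,[\xi_2,\xi_3]]\otimes[\eta_2,[\eta_3,\eta_1]]$ gives

$$e^{z_1+z_2+z_3}(\partial_1-\partial_2)\otimes(\partial_2-\partial_3),$$

which has a nonzero skew part in every degree.

Suppose instead that all $\mathcal P_m^-$ occur. Applying $[\xi_1,\xi_2]\otimes[\eta_1,\eta_2]$ to $e^{z_1}\partial_2\wedge\partial_3$ and $e^{z_2}\partial_1\wedge\partial_3$ gives $-2e^{z_1+z_2}\partial_3\otimes\partial_3$. This is symmetric and nonzero in every degree. In both cases, irreducibility completes the proof. □

### 5.2 Density of the Lie algebra

**Theorem 5.3** *The algebra $[\mathfrak L,\mathfrak L]$ is dense in the space of smooth exact vector fields on $\mathcal N$.*

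*Proof* Let $\mathcal T^\pm$ be the span of the tensor fields $\xi\otimes\eta\pm\eta\otimes\xi$ on $\mathcal N$, with $\xi,\eta\in\mathfrak L$. Let $\Theta=\sum_j\xi_j\otimes\eta_j$ have order at least two and symbol $\sigma$. Since $\Theta$ and its first derivatives vanish on the diagonal, we have at each point

$$\sum_j[\xi_j,\xi]\otimes[\eta_j,\eta]=\sum_j\nabla_\xi\xi_j\otimes\nabla_\eta\eta_j=-\mathrm D_z^2\sigma[\xi,\eta]. \tag{5.2}$$

The right-hand side depends only on the values of $\xi$ and $\eta$. Its symmetric and skew parts define analytic bundle maps

$$C_\Theta^+\colon S^2T\mathcal N\to S^2T\mathcal N,\qquad C_\Theta^-\colon S^2T\mathcal N\to\Lambda^2T\mathcal N.$$

The left-hand side shows that $C_\Theta^\pm\mathcal T^+\subseteq\mathcal T^\pm$. Let $\mathcal F$ be the unital algebra of analytic functions $f$ with $f\mathcal T^+\subseteq\mathcal T^+$.

*Step 1: $\mathcal F$ contains a nonconstant function.* Fix $X$. For $a\in T_X$ and $p\in T_X^*$, define $C_{a,p}\theta=\theta(p,p)\,a\otimes a$ on $S^2T_X$. If $p(a)=0$, then $p(z)^2a\otimes a\in\mathcal P_2^+$, so $C_{a,p}$ is of the form $C^+_\Theta(X)$ by Lemma 5.2.

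Given arbitrary $a\neq0$ and $q$, choose $b\in\ker q$ independent of $a$. Then choose $p$ with $p(a)=0$ and $p(b)=1$. We obtain $C_{a,p}C_{b,q}=C_{a,q}$. These maps span $\operatorname{End}(S^2T_X)$, so the $C_\Theta^+(X)$ generate the full matrix algebra.

By Formanek's theorem [9], each full real matrix algebra has a noncommutative polynomial without constant term whose values are scalar matrices and are not all zero. Substitute suitable elements of the algebra generated by the $C_\Theta^+$. The result is a bundle map $f\cdot\mathrm{id}$ with $f\in\mathcal F$ and $f(X)\ne0$, which is a polynomial without constant term in the $C_\Theta^+$.

Every field in $\mathfrak L$ is a sum of homogeneous fields of degree at most zero. The middle expression in (5.2) therefore shows that $C_\Theta^+(\lambda X)\to0$ as $\lambda\to\infty$. Hence $f(\lambda X)\to0$, and $f$ is not constant.

*Step 2: $\mathcal F$ is dense in $C^\infty(\mathcal N)$.* For $\zeta\in\mathfrak L+\mathbb RE$, the Lie derivative $\mathcal L_\zeta$ preserves $\mathcal T^+$. The identity $(\zeta f)\theta=\mathcal L_\zeta(f\theta)-f\mathcal L_\zeta\theta$ then gives $\zeta\mathcal F\subseteq\mathcal F$. By Corollary 4.4, applied to the differentials of the functions in $\mathcal F$, their gradients span every tangent space.

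Suppose that all functions in $\mathcal F$ take equal values at $X$ and $X'$. Applying this to $V_Zf$ for all $Z$ gives $\operatorname{grad}f(X)=\operatorname{grad}f(X')$ in $\mathbb E$. In particular, $T_X=T_{X'}$, and this space contains both $X$ and $X'$. Applying it to $Ef$ gives $\langle\operatorname{grad}f(X),X-X'\rangle=0$ for all $f\in\mathcal F$. Hence $X=X'$.

Nachbin's theorem [18] states that a unital algebra of smooth real functions is dense if it separates points and its differentials span every cotangent space. It applies to $\mathcal F$.

*Step 3: conclusion.* The closure of $\mathcal T^+$ is now a $C^\infty(\mathcal N)$-module whose values span every fiber. By a partition of unity, it contains all smooth symmetric tensor fields. The closure of $\mathcal T^-$ therefore contains their images under all $C_\Theta^-$.

These images span every fiber of $\Lambda^2T\mathcal N$. Indeed, since $n\ge3$, any $a,b\in T_X$ are annihilated by some $p\ne0$, and $p(z)^2a\wedge b$ is a symbol by Lemma 5.2. Another partition of unity shows that $\mathcal T^-$ is dense in the bivector fields. Finally, $\operatorname{div}\mathcal T^-=[\mathfrak L,\mathfrak L]$ by (3.1). □

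### 5.3 Approximation by small closed loops

We can now prove the main result. An *$\varepsilon$-loop at $Y_0$* is a smooth curve $Y\colon[0,1]\to\mathbb E$ that equals $Y_0$ near both endpoints and satisfies $\|Y(s)-Y_0\|<\varepsilon$ for all $s$. The passage from brackets to flows is the Lie extension method [1, 3], carried out here with such loops.

**Theorem 5.4** *Let $\mathcal N$ be a connected component of a real HT manifold of positive codimension. Let $\xi_s$, $0\le s\le1$, be a smooth time-dependent divergence-free vector field on $\mathcal N$. If all $k_t=1$, assume also that each $\xi_s$ has zero flux through $\Sigma$. Suppose that its flow $\psi_s$ exists up to time one on a compact set $K\subset\mathcal N$.*

*Then for all $Y_0\in\mathbb E$, $r\in\mathbb N$ and $\varepsilon>0$, there is an $\varepsilon$-loop $Y$ at $Y_0$ such that $\Phi^Y_s$ exists on $K$ up to time one and*

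$$\sup_{0\le s\le1}\|\Phi^Y_s-\psi_s\|_{C^r(K)}<\varepsilon.$$

*Proof* By Proposition 3.3, every $\xi_s$ is exact. Fix a compact neighborhood of $\bigcup_s\psi_s(K)$. On this neighborhood, Theorem 5.3 lets us approximate $\xi_s$ in $C^{r+1}$, uniformly in $s$, by a field that is piecewise constant in time with values in $[\mathfrak L,\mathfrak L]$. By continuous dependence and concatenation, it suffices to treat a single field $\xi\in[\mathfrak L,\mathfrak L]$.

Consider first a bracket $\xi$ of $l\ge2$ fields $V_Z$. The corresponding iterated commutator of their flows, each taken for time $h^{1/l}$, has the expansion

$$\Psi_h=\mathrm{id}+h\xi+o(h) \tag{5.3}$$

with all derivatives on compact sets [17]. Each of these flows is produced by a straight segment of data. Every segment occurs equally often in both directions. Thus $\Psi_h$ is produced by a closed polygon of length $O(h^{1/l})$, which we translate to start at $Y_0$. For a sum of brackets, we concatenate the polygons. Then (5.3) still holds, and the length still tends to zero with $h$.

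Traverse this polygon once in every time interval of length $h$, using a smooth parametrization that is constant near the corners. By (5.3), the map induced by $\Psi_h$ on $r$-jets is a consistent one-step method for the prolongation of $\xi$. Gronwall's inequality shows that its iterates remain defined over $K$ and converge in $C^r(K)$ to the flow of $\xi$, uniformly at the grid times. Within one time step, the flow differs from the identity by $o(1)$ in $C^r$. A sufficiently small $h$ gives the assertion. □

**Remark 5.5** Both the codimension and the ground field matter. If $\mathcal H$ is open, the flows are translations and closed loops act trivially. For complex tensors, each $V_Z$ is the gradient of the real part of a holomorphic function on a Kähler manifold. It is therefore Hamiltonian, and the flows preserve a symplectic form. In particular, Theorem 5.4 does not hold for all minimal cones.

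## 6 Applications

We give two consequences for dynamical low-rank approximation, both under the standing assumption of Section 2.

### 6.1 Drift under almost constant data

On finite sets, the approximation can be made exact. The argument is that of [1, Theorem 2], with the data included in the state.

**Corollary 6.1** *Let $(X_1,\dots,X_q)$ and $(X_1',\dots,X_q')$ be tuples in $\mathcal N$, each with pairwise distinct entries. For all $Y_0\in\mathbb E$ and $\varepsilon>0$, there is an $\varepsilon$-loop $Y$ at $Y_0$ with $\Phi_1^Y(X_i)=X_i'$ for every $i$.*

*Proof* Consider the product of the open $\varepsilon$-ball around $Y_0$ with the manifold of $q$-tuples of distinct points of $\mathcal N$. It is connected, since $n\ge3$. The brackets of the fields $(Z,V_Z,\dots,V_Z)$ on this product span the fields $(0,\xi,\dots,\xi)$ with $\xi\in[\mathfrak L,\mathfrak L]$.

Exact fields take arbitrary values at finitely many points, as one sees by cutting off local potentials. By Theorem 5.3 and finite dimensionality, so do the fields in $[\mathfrak L,\mathfrak L]$. The system is therefore bracket generating. By the Chow–Rashevskii theorem [2], any two points of the product are joined by finitely many of its trajectories. Join $(Y_0,X_1,\dots,X_q)$ to $(Y_0,X_1',\dots,X_q')$ and reparametrize smoothly. □

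In particular, take $q=1$ and $Y_0=X_1$. The approximation starts without error, and the data end at their initial value. All best approximations along the way lie within $2\varepsilon$ of $X_1$. Nevertheless, the solution of (1.1) ends at an arbitrarily prescribed tensor of $\mathcal N$. Hence no error bound can depend only on the best approximation errors and on bounds for the singular values of the data. Some control of the variation of $Y$, such as the derivative bound in [13], is indispensable for every HT format of positive codimension.

### 6.2 Periodic data

If $Y$ has period one, the long-time behavior of (1.1) is described by the iterates of $\Phi_1^Y$. By Theorem 3.2, this map has no asymptotically stable periodic point. It can, however, be chaotic.

**Corollary 6.2** *For every $X_0\in\mathcal N$ and $\varepsilon>0$, there is a smooth curve $Y$ of period one with $\|Y(s)-X_0\|<\varepsilon$ for which $\Phi_1^Y$ has a compact invariant set within distance $\varepsilon$ of $X_0$, on which it is conjugate to the full shift on two symbols.*

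*Proof* In volume coordinates near $X_0$, take a linear horseshoe: two disjoint slabs of a small cube are mapped onto disjoint tubes crossing the cube, by affine maps with linear part $\operatorname{diag}(\lambda^{n-1},\lambda^{-1},\dots,\lambda^{-1})$ and $\lambda$ large.

The slabs can be carried to their images along paths of volume-preserving affine maps, keeping them disjoint. If the cube is small enough, these paths stay in the chart. Their generators are divergence-free affine fields and have polynomial potentials. Cutting off the potentials gives an exact time-dependent field on $\mathcal N$ whose time-one map contains the horseshoe.

Hyperbolic sets persist, up to topological conjugacy, under $C^1$-small perturbations [12, Theorem 18.2.1]. Apply Theorem 5.4 with $r=1$, $Y_0=X_0$ and $K$ a neighborhood of the horseshoe, and repeat the loop periodically. □
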